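\documentclass[letterpaper,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\bH}{\mathbf H}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\supp}{\operatorname{supp}}

\title{Isotropic Message Passing Can Approach Maximum-Likelihood Decoding of QLDPC Codes Under Sufficiently Many Noisy Syndrome Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeating noisy syndrome measurements creates constant-weight temporal codewords in the decoding graph of a quantum low-density parity-check (QLDPC) code. For regular codes, under an isolation assumption, these are known to defeat every deterministic isotropic message-passing decoder with a flooding schedule. We determine what such decoders can achieve on the full graph. We consider bounded-degree CSS codes of length $n$ whose parity-check matrix has distinct columns of weight at least three and rows of weight at least two, under phenomenological noise of rate $\alpha$ with $r$ rounds and $M$ detectors. For each degree bound and each rational $\alpha\le1/2$, we construct one isotropic decoder with a finite alphabet, fixed extrinsic rules and no node memory. On every connected code in this class with distance above a constant, its failure probability after exponentially many iterations exceeds that of maximum-likelihood decoding by at most $M^2(1-\alpha)^{\lfloor r/4\rfloor}$. A second such decoder, run for $O(r+(nr)^\varepsilon)$ iterations, has a positive threshold for every family in the class with distance $\Omega(\log nr)$, provided that $r\ge10\alpha^{-1}\ln n$. Conversely, the class contains codes of linear distance on which every isotropic decoder fails with probability tending to one when $r$ is a small multiple of $\alpha^{-1}\ln n$. The constructions use temporal codewords as memory and measurement errors as node names. They are existence results, with very large alphabets and a small proven threshold.
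\end{abstract}

\begin{IEEEkeywords}
QLDPC codes, iterative decoding, temporal degeneracy, isotropic decoders, finite-alphabet decoders, phenomenological noise, thresholds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{Q}{uantum} low-density parity-check (QLDPC) codes protect many logical qubits at a small cost in physical qubits~\cite{PK,bravyi}, as long as their syndromes are decoded accurately. Since syndrome measurements are themselves faulty, they are usually repeated, and the decoder works on a space-time Tanner graph with one layer per round. Message passing suits this task because all nodes perform the same bounded computation. This uniformity is also its best-known weakness. When a symmetry exchanges two equivalent corrections, a decoder that treats all nodes alike cannot choose between them~\cite{poulin,trapping,fregona}. Recent decoders therefore give different rules, or random parameters, to different nodes or edges~\cite{CRV,edge,relay}.

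Chytas, Raveendran and Vasi\'c~\cite{CRV} showed that repeated measurements create such symmetries in every regular code with degrees above two and girth above four. They call a decoder \emph{isotropic} if its rules are deterministic, are the same at all nodes of a kind, and ignore the order of the incoming messages. For blocklength $n$ and $r$ rounds, they exhibit $\Theta(nr)$ constant-weight errors, supported on \emph{temporal codewords}, on which every isotropic flooding decoder fails. The proof uses the isolation assumption, under which the rest of the graph does not disturb the local symmetry. Their simulations show no threshold for isotropic min-sum decoding and threshold-like behavior for an anisotropic variant. As they point out, their theorem does not determine the failure probability on the full graph. This leaves open whether isotropy itself prevents a threshold, and how much accuracy it costs.

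We answer both questions for the \emph{admissible} codes of Definition~\ref{def:adm}. These are the bounded-degree CSS codes whose parity-check matrix has distinct columns of weight at least three and rows of weight at least two. They include all QLDPC codes covered by the failure theorem of~\cite{CRV}. Let $\alpha$ be the noise rate, and let the space-time graph have $M$ checks and $N$ variables.
\begin{enumerate}
\item For each degree bound and each rational $\alpha\le1/2$, one isotropic finite-alphabet decoder satisfies
\[
P_{\rm fail}\le P_{\rm ML}+M^2(1-\alpha)^{\lfloor r/4\rfloor}
\]
on all connected admissible codes with distance above a constant, after $2^{O(N)}$ iterations (Theorem~\ref{thm:ml}). Here $P_{\rm ML}$ is the smallest failure probability of any decoder. For fixed $\alpha$, the extra term tends to zero as $n\to\infty$ if $r\ge10\alpha^{-1}\ln n$.
\item For each degree bound, one isotropic finite-alphabet decoder has a positive threshold on every admissible family with distance $\Omega(\log N)$ and $r\ge10\alpha^{-1}\ln n$. For any $\varepsilon>0$ and small enough $\alpha$, it finds a minimum-weight correction within $6r+N^\varepsilon$ iterations with probability tending to one (Theorem~\ref{thm:fast} and Corollary~\ref{cor:threshold}).
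\item There are admissible codes of linear distance on which every isotropic decoder fails with probability tending to one if $r$ is at most a small constant times $\alpha^{-1}\ln n$ (Theorem~\ref{thm:converse}).
\end{enumerate}
Thus $\Theta(\alpha^{-1}\log n)$ rounds are sufficient to remove the cost of isotropy, and in general they are necessary. Additional rounds multiply the local symmetries, but they also provide the means to overcome them.

Three features of the space-time graph are responsible. First, the $8$-cycles of the temporal codewords let a node recover its own earlier state from extrinsic messages alone, so memoryless rules can simulate nodes with memory. Second, the chains of measurement variables all have the same length and can run identical copies of one controller. Third, the measurement errors on these chains give each check a different bit sequence, which serves as its name.

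Minimum-weight decoding has a threshold for all QLDPC codes of at least logarithmic distance~\cite{KP,gottesman}, and Zhao, Yuan and Liu~\cite{zhao} recently performed it in linear expected time at low noise. Their algorithm can address nodes individually and store search trees. Local decoders with proven thresholds are known for topological and translation-invariant codes~\cite{lake,selub} and for linearly confined codes~\cite{midha}. Some of these work online or in a single shot, whereas ours decode a complete block of rounds. We know of no earlier threshold theorem for decoders with bounded local resources that needs neither geometry nor confinement, even for anisotropic decoders.

Several ingredients are borrowed. The description of anonymous networks by covers goes back to Angluin~\cite{angluin}. It is known that randomness makes networks of finite automata~\cite{stone} and graph neural networks~\cite{abboud} very expressive. Taking the randomness from the input appears in derandomization~\cite{GW} and in bit-flipping hardware~\cite{le}. We also use a standard synchronizer~\cite{awerbuch}, the principle of successive cheapest augmentations~\cite{AMO}, and the counting of dense error clusters~\cite{KP,gottesman,zhao}. Our contribution is to obtain all the necessary resources inside the decoder class of~\cite{CRV}, and to find the number of rounds that this requires.

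The results concern the class of isotropic decoders and make no claim about min-sum. Our alphabets are far too large for practice, and the bounds are uninformative when $\alpha r$ is small, as in the simulations of~\cite{CRV}. They do not conflict with the failure theorem of that paper, because our decoders violate the isolation assumption by design.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:resources} obtains memory, control and names from the space-time graph. Section~\ref{sec:effect} establishes the three results, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:pre}

\subsection{Stabilizer formalism}
We consider $X$ errors on a CSS code of length $n$. We write $\bH=\bH_Z\in\F_2^{m\times n}$ and $\cS=\operatorname{rowspace}(\bH_X)\subseteq\ker\bH$. The distance $d$ is the least Hamming weight $w(\cdot)$ of a vector in $\ker\bH\setminus\cS$. The neighborhood of a node in the Tanner graph of $\bH$ is $\cN(\cdot)$, and the code is \emph{connected} if that graph is connected. Double braces denote multisets, and $[n]=\{1,\dots,n\}$.

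\begin{defn}[Admissible codes]
\label{def:adm}
A code is \emph{$\Delta$-admissible} if the columns of $\bH$ are distinct and have weights in $[3,\Delta]$, the rows of $\bH$ have weights in $[2,\Delta-2]$, and the rows of $\bH_X$ have weight at most $\Delta$.
\end{defn}

Two equal columns create a $4$-cycle. Hence every QLDPC family with $(d_v,d_c)$-regular $\bH$, $d_v,d_c>2$, and girth above four is admissible for some fixed $\Delta$. Implied constants below may depend on $\Delta$.

\subsection{Phenomenological noise model}
For $r\ge2$ rounds, the last of which is ideal, the \emph{space-time Tanner graph} $G$ has three kinds of nodes:
\begin{itemize}
\item checks $(c,t)$, for $c\in[m]$ and $t\in[r]$;
\item data variables $(v,t)$, for $v\in[n]$ and $t\in[r]$, adjacent to $(c,t)$ for all $c\in\cN(v)$;
\item measurement variables $(c,t+\frac12)$, for $c\in[m]$ and $t\in[r-1]$, adjacent to $(c,t)$ and $(c,t+1)$.
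\end{itemize}
Its parity-check matrix $\bH'$ has $M=mr$ rows and $N=nr+m(r-1)$ columns. For an admissible code, these columns are distinct and all degrees lie in $[2,\Delta]$. The measurement variables are exactly the variables of degree two. The checks and measurement variables with a given $c$ form a path on $2r-1$ nodes, which we call a \emph{time line}. Its endpoints are the \emph{end checks}.

The error $\be\in\F_2^N$ has independent entries, each equal to one with probability $\alpha\in(0,1/2]$. The decoder receives $\bs=\bH'\be$. A vector $\bx$ \emph{satisfies} the check $u$ if $(\bH'\bx)_u=\sigma_u$. Let $\Pi(\bx)\in\F_2^n$ be the sum of the $r$ data blocks of $\bx$. The measurement terms cancel along a time line, so
\begin{equation}
\sum_{t=1}^r(\bH'\bx)_{(c,t)}=\bigl(\bH\,\Pi(\bx)\bigr)_c .
\label{eq:telescope}
\end{equation}
An estimate $\widehat\be$ is \emph{successful} if $\be+\widehat\be$ lies in
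\[
\cS'=\{\mathbf D\in\ker\bH':\Pi(\mathbf D)\in\cS\}.
\]
The least failure probability $P_{\rm ML}$ is attained by choosing a most probable coset of $\cS'$ with syndrome $\bs$.

The \emph{elementary temporal codeword} of $v$ and $t\in[r-1]$ consists of $(v,t)$, $(v,t+1)$ and all $(c,t+\frac12)$ with $c\in\cN(v)$~\cite{CRV}. It lies in $\cS'$ and has weight at most $\Delta+2$.

Two variables of $G$ are \emph{linked} if they share a check. Connected sets of variables, and components of a vector's support, refer to this relation. A check is adjacent to at most one component of a given vector. In particular, every component of a vector in $\ker\bH'$ lies in $\ker\bH'$.

\subsection{Isotropic decoders}
We use the class of~\cite[Def.~4]{CRV}, with the flooding schedule.

\begin{defn}[Isotropic decoder]
\label{def:iso}
An isotropic decoder consists of a message alphabet, an initial message $\lambda$, and three deterministic maps. For variables $v$ and checks $c$ of $G$, it sets $\nu^{(1)}_{v\to c}=\lambda$ and computes, for $\ell\ge1$,
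\begin{align*}
\mu^{(\ell)}_{c\to v}&=\Phi_{\rm C}\bigl(\sigma_c,\ms{\nu^{(\ell)}_{v'\to c}:v'\sim c,\ v'\ne v}\bigr),\\
\nu^{(\ell+1)}_{v\to c}&=\Phi_{\rm V}\bigl(\ms{\mu^{(\ell)}_{c'\to v}:c'\sim v,\ c'\ne c}\bigr),\\
\widehat e^{(\ell)}_v&=\Psi\bigl(\ms{\mu^{(\ell)}_{c'\to v}:c'\sim v}\bigr),
\end{align*}
where $\sim$ denotes adjacency in $G$.
\end{defn}

Such a decoder has no random bits, node labels or node memory, and its rules do not change with $\ell$. With a finite alphabet it is given by three lookup tables. This resembles the decoders of~\cite{faid}, except that we design the check rule as well. We write $P_{\rm fail}(\ell)$ for the probability that $\widehat\be^{(\ell)}$ is not successful. The estimate is therefore read at a prescribed iteration. Our upper bounds do not cover stopping at the first syndrome match.

If $\psi$ is an automorphism of the whole graph $G$ that maps checks to checks and preserves $\bs$, induction on $\ell$ gives
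\begin{equation}
\widehat e^{(\ell)}_{\psi(v)}=\widehat e^{(\ell)}_v\qquad\text{for all $v$ and $\ell$}.
\label{eq:equiv}
\end{equation}
See~\cite[Lemma~8]{CRV} or~\cite{fregona}. No isolation assumption is involved here.

\section{Resources Supplied by Repeated Measurements}
\label{sec:resources}
Throughout this section the code is $\Delta$-admissible and $r\ge2$. We turn an isotropic decoder into a network that has memory, follows a common program, and can act at one check at a time.

\subsection{Temporal codewords as memory}
For an edge $u\to u'$ of $G$, the \emph{cavity tree} of depth $D$ consists of the non-backtracking walks of length at most $D$ that start at $u$ and whose first step is not to $u'$. A tree node represents the endpoint of its walk, and the root represents $u$. This is the part of the computation tree from which the message on $u\to u'$ is formed. We say that a labeled tree \emph{determines} a quantity if the quantity is a function of its isomorphism class and of whether the root is a check. The function may not depend on the code, on $r$ or on the edge.

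On a graph without short cycles, the other labels in a cavity tree reveal nothing about the label of the root. Lemma~\ref{lem:echo} is the key property of the space-time graph: there they determine it. The root cannot recognize its own copies in the tree, so we isolate its label by subtraction.

\begin{lemma}
\label{lem:echo}
Let $f$ be any labeling of the checks of $G$, and let $u$ be a check. Any cavity tree of depth $8$ rooted at $u$, with $f$ displayed at the checks other than the root, determines $f(u)$.
\end{lemma}

\begin{IEEEproof}
Regard the labels as generators of a free abelian group, so that multisets can be added and subtracted. Define
\begin{align*}
(Tf)(c,t)&=\sum_{s\in[r]:\,|s-t|=1}f(c,s),\\
(Af)(c,t)&=\sum_{v\in\cN(c)}\ \sum_{c''\in\cN(v)\setminus\{c\}}f(c'',t).
\end{align*}
These operators act on different coordinates and therefore commute. Let $k_t\in\{1,2\}$ be the number of rounds adjacent to $t$. From $TAT=T^2A$ we get, for every $c'$,
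\begin{equation}
(TATf)(c',t)=k_t(Af)(c',t)+\!\!\sum_{|s-t|=2}\!\!(Af)(c',s).
\label{eq:echo}
\end{equation}

Write $u=(c,t)$. The number of children of a variable in the tree shows whether it is a data or a measurement variable. Since rows of $\bH$ have weight at least two, the root has a data child $(v,t)$. Choose one, and choose a child $(c',t)$ of it.

Consider the checks six levels below this child. Those reached through a measurement, a data and a measurement variable, in this order, have label sum $(TATf)(c',t)$. No term is missing, because consecutive variables on such a walk are of different kinds, and the parent of $(c',t)$ is a data variable. Those reached through two measurement variables and then a data variable have label sum equal to the last term of~\eqref{eq:echo}. Also, $k_t$ is the number of measurement children of $(c',t)$. The group has no torsion, so the tree determines $(Af)(c',t)$.

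Finally, $(Af)(c',t)$ is the sum of $f(c,t)$, the labels of the siblings of $(c',t)$, and the labels of its grandchildren below data variables. The last two groups are displayed. Subtracting them leaves $f(u)$.
\end{IEEEproof}

The walks counted by $TAT$ that return to the root through $(v,t\pm1)$ are $8$-cycles of elementary temporal codewords. The next lemma extends the recovery to variable nodes and to the excluded neighbor.

\begin{lemma}
\label{lem:nbhd}
Let $q$ be any labeling of the nodes of $G$. Any cavity tree of depth $11$, with $q$ displayed at all nodes other than the root $u$, determines $q(u)$ and $\ms{q(u'):u'\sim u}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:nbhd}.
\end{IEEEproof}

An \emph{automaton} has a finite state set, an output map to $\{0,1\}$, and one update rule
\[
q_{j+1}(u)=F\bigl(q_j(u),\ms{q_j(u'):u'\sim u}\bigr).
\]
All variables start in the same state, and the initial state of a check depends only on its syndrome bit. An automaton remembers its state and hears all its neighbors. By Proposition~\ref{prop:memory}, the lack of these abilities in Definition~\ref{def:iso} costs only a constant factor in time.

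\begin{prop}
\label{prop:memory}
For every automaton there is an isotropic decoder with a finite alphabet such that $\widehat e^{(\ell)}_v$ is the output of $q_{\lfloor\ell/6\rfloor}(v)$. This holds for all $\Delta$-admissible codes, all $r\ge2$, all syndromes and all $\ell\ge1$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:memory}.
\end{IEEEproof}

\subsection{Time lines as controllers}
Our algorithms need counters that grow with the code. We store them on the time lines.

\begin{defn}[Program]
A \emph{program} has a finite set of register states. Initially the register of a node records only its kind and, for a check, its syndrome bit. An \emph{instruction} is a map that updates all registers simultaneously, each from its own state and the multiset of neighboring states. Instructions are printed by a \emph{generator}. This is a Turing machine without input, whose tape has $r-1$ cells with recognizable ends. It prints only while scanning the first cell, and it halts if it runs out of tape. The register states and the generator are independent of the code and of $r$.
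\end{defn}

Only finitely many instructions exist, because degrees are bounded. One bit $y_v$ of each variable's register, initially zero, is the output. To \emph{flood a signal to distance $R$} means to repeat $R$ times the instruction that passes the signal to all neighbors of its holders.

\begin{prop}
\label{prop:clock}
For every program there is an automaton in which each node passes through its sequence of register states in that program. An instruction printed at step $i$ of the generator has been executed by all nodes by time $3i+r+12$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:clock}.
\end{IEEEproof}

By Propositions~\ref{prop:memory} and~\ref{prop:clock}, every program defines an isotropic finite-alphabet decoder. From now on we only describe programs.

\subsection{Measurement errors as names}
A program still treats all nodes alike, so any asymmetry must come from $\bs$. With $T$ as above, now acting over $\F_2$, define
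\[
s_j(u)=(T^j\bs)(u),\qquad j\ge0.
\]
The \emph{signature of length $\Lambda$} of a check $u$ is $(s_0(u),\dots,s_{\Lambda-1}(u))$. A node cannot store it. However, a constant number of instructions replaces $s_j$ by $s_{j+1}$ at all checks, so a program can replay the signatures whenever it needs them.

\begin{lemma}
\label{lem:names}
If $\Lambda\le r/4$, the signatures of length $\Lambda$ are pairwise distinct with probability at least $1-M^2(1-\alpha)^\Lambda$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:names}.
\end{IEEEproof}

If $r\ge10\alpha^{-1}\ln n$, then $n^2\le\exp(\alpha r/5)$. Together with $m\le\Delta n/2$, this gives
\begin{equation}
M^2(1-\alpha)^{\lfloor r/4\rfloor}\le\Delta^2r^2\exp(-\alpha r/20).
\label{eq:small}
\end{equation}
For fixed $\alpha$, the right side tends to zero as $n\to\infty$.

Lemma~\ref{lem:sweep} uses distinct signatures to activate checks in isolation and to distinguish the neighbors of a node.

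\begin{lemma}
\label{lem:sweep}
Suppose that the signatures of length $\Lambda$ are distinct, that $R\ge4$, and that at most $B$ checks lie within distance $R$ of any check. A generator using $O(\log(\Lambda BR))$ bits can print a \emph{sweep}: a sequence of stages in each of which some checks are marked as \emph{visited}. A sweep has the following properties.
\begin{enumerate}
\item Each check is visited in exactly one stage, and this stage is the same whenever the sweep is repeated.
\item Checks visited in the same stage are at distance greater than $R$.
\item Instructions on other registers may be inserted after each stage. In this way one sweep can color $G$, from a palette depending only on $\Delta$, so that the neighbors of each node have distinct colors.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sweep}.
\end{IEEEproof}

\section{Effect of Repeated Measurements on Isotropic Decoding}
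\label{sec:effect}

\subsection{Maximum-likelihood performance}
We first ignore the running time and ask how accurate an isotropic decoder can be. The decoder of Theorem~\ref{thm:ml} is given neither $n$, $r$ nor $\bH_X$, yet it takes degeneracy fully into account.

\begin{theorem}
\label{thm:ml}
For every $\Delta$ and every rational $\alpha\in(0,1/2]$ there are an isotropic decoder with a finite alphabet and a constant $C$ with the following property. For every connected $\Delta$-admissible code with $d>\Delta+2$, every $r\ge2$ and every $\ell\ge2^{CN}$,
\[
P_{\rm fail}(\ell)\le P_{\rm ML}+M^2(1-\alpha)^{\lfloor r/4\rfloor}.
\]
\end{theorem}
\begin{IEEEproof}[Proof sketch]
Take $R$ at least as large as the diameter of $G$. A sweep then orders the checks, and their registers form a tape of $O(N)$ bits. Since $d>\Delta+2$, the space $\cS'$ is spanned by the vectors of $\ker\bH'$ of weight at most $\Delta+2$, so it can be read from $G$. A most probable coset can then be found within this tape. The full argument is in Appendix~\ref{app:ml}.
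\end{IEEEproof}

Consider a family of such codes with $r/\ln n\to\infty$. By~\eqref{eq:small}, every rational noise rate at which maximum-likelihood decoding has vanishing failure probability is also tolerated by an isotropic finite-alphabet decoder. For these families, isotropy does not lower the optimal threshold.

\subsection{Minimum-weight decoding in few iterations}
At low noise the computation can be made local. Let $\kappa(\be)$ be the largest size of a connected set of variables of which at least one third are in error, with $\kappa(\mathbf 0)=0$. Put
\[
\alpha_0=(4\Delta^4)^{-3}.
\]
Call $\bx$ a \emph{partial optimum} if it has minimum weight among the vectors satisfying some set of checks. Lemma~\ref{lem:cluster} shows that partial optima differ from one another only in small pieces. It is a version of the cluster arguments in~\cite{KP,gottesman,zhao}.

\begin{lemma}
\label{lem:cluster}
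Suppose that each of $\bx$ and $\bx^*$ is a partial optimum or equals $\be$. Then every component of $\bx+\bx^*$ has size at most $\kappa(\be)$. If $\kappa(\be)<d$, every minimum-weight solution of $\bH'\bx=\bs$ is successful. Moreover, for $\alpha\le\alpha_0$ and every integer $L\ge1$,
\[
\Pr[\kappa(\be)>L]\le N(\alpha/\alpha_0)^{L/3}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cluster}.
\end{IEEEproof}

The program runs in \emph{epochs} $L=1,2,\dots$. Each epoch builds a vector $\bx$ by enforcing a few distant checks at a time. Checks that have been enforced are \emph{locked}. The objective is
\[
\varphi(\bx)=\bigl(w(\bx),\,w(\bx+\by)\bigr)\in\mathbb Z^2,
\]
ordered lexicographically, where $\by$ is the current output. The second coordinate keeps the output from changing once it is optimal.

Nodes cannot count, so the generator announces each change together with its cost. It does so by a \emph{word}, which steers a token and modifies a tentative copy $\bx'$ of $\bx$. There are two kinds of letters.
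\begin{itemize}
\item $\mathsf{move}(\gamma)$ passes the token to the neighbor of color $\gamma$. Its cost is $(0,0)$.
\item $\mathsf{flip}(\beta,\beta')$ requires the token to be at a variable $v$ with $x'_v=\beta$ and $y_v=\beta'$, and flips $x'_v$. Its cost is $(1-2\beta,\,1-2(\beta\oplus\beta'))$.
\end{itemize}
A token that cannot obey a letter is destroyed. The cost of a word is the sum of the costs of its letters. It equals the change in $\varphi$ made by any token that survives the word.

Epoch $L$ uses sweeps with $\Lambda=2^L$, $R=10L+2$ and $B=\Delta^{R+1}$. It first clears all working registers except $\by$, colors $G$, and sets $\bx=\mathbf 0$ with no check locked. It then performs a second sweep. The checks visited in a stage are the \emph{seeds} of that stage. In each stage, all words of at most $5L$ letters, including the empty word, are tried in nondecreasing order of cost. A trial has three steps.
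\begin{enumerate}
\item Erase old tokens and signals and set $\bx'=\bx$. Each unlocked seed creates a token, and the word is executed.
\item Surviving tokens flood \emph{alive}, and locked checks not satisfied by $\bx'$ flood \emph{veto}, both to distance $5L+1$.
\item An unlocked seed \emph{accepts} if $\bx'$ satisfies it, it hears \emph{alive}, and it does not hear \emph{veto}. It then becomes locked and floods a signal to distance $5L$. Variables that hear this signal set $x_v=x'_v$.
\end{enumerate}
The last instruction of the epoch sets $\by=\bx$. Lemma~\ref{lem:epoch} shows that these local choices produce a global optimum.

\begin{lemma}
\label{lem:epoch}
If $\kappa(\be)\le L$ and the signatures of length $2^L$ are distinct, then the vector $\bx$ built in epoch $L$ minimizes $\varphi$ subject to $\bH'\bx=\bs$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:epoch}.
\end{IEEEproof}

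\begin{theorem}
\label{thm:fast}
For every $\Delta$ there are an isotropic decoder with a finite alphabet and a constant $C$ with the following property. Take any $\Delta$-admissible code, any $r\ge2$, any $0<\alpha\le\alpha_0$ and any integer $1\le L\le r-1$. Outside an event of probability at most
\begin{equation}
N(\alpha/\alpha_0)^{L/3}+M^2(1-\alpha)^{\min\{2^L,\lfloor r/4\rfloor\}},
\label{eq:fast}
\end{equation}
the estimates $\widehat\be^{(\ell)}$ with $\ell\ge6r+2^{CL}$ all equal the same minimum-weight solution of $\bH'\bx=\bs$. If also $L<d$, then~\eqref{eq:fast} bounds $P_{\rm fail}(\ell)$ for all these $\ell$.
\end{theorem}

\begin{IEEEproof}
In epoch $L$ the generator stores a word, a cost, loop counters and the data of a sweep. These occupy $O(L)$ bits, which fit in $L$ cells over a suitable tape alphabet. Hence epochs $1,\dots,r-1$ are completed, and epoch $L$ ends within $2^{O(L)}$ steps. By Propositions~\ref{prop:memory} and~\ref{prop:clock}, all nodes have finished it by iteration $6r+2^{CL}$, for a suitable $C$.

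By Lemmas~\ref{lem:names} and~\ref{lem:cluster}, the hypotheses of Lemma~\ref{lem:epoch} hold for epoch $L$ outside an event of probability at most~\eqref{eq:fast}. They then hold for all later epochs too. After epoch $L$, the output $\by$ is a minimum-weight solution. In the next epoch $\by$ is therefore the unique solution minimizing $\varphi$, and it is reproduced. By induction the output never changes again, so it does not matter that nodes finish an epoch at different times. An epoch interrupted by the end of the tape does not alter $\by$. The last claim follows from Lemma~\ref{lem:cluster}, since $\kappa(\be)\le L<d$.
\end{IEEEproof}

The parameter $L$ appears only in the analysis. Taking it proportional to $\ln N$ gives a threshold.

\begin{corollary}
\label{cor:threshold}
For all $\Delta$ and $\rho,\varepsilon>0$ there is $\alpha_1>0$ with the following property. Fix $0<\alpha<\alpha_1$ and consider $\Delta$-admissible codes with $n\to\infty$, $d\ge\rho\ln N$ and $r\ge10\alpha^{-1}\ln n$. Then, for $\ell\ge6r+N^\varepsilon$, the decoder of Theorem~\ref{thm:fast} returns a successful minimum-weight solution with probability tending to one.
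\end{corollary}

\begin{IEEEproof}
Put $\theta=\min\{1,\rho/2,\varepsilon/C\}$, $L=\lfloor\theta\ln N\rfloor$ and $\alpha_1=\alpha_0\exp(-3/\theta)$. Since $N\le\Delta nr$, for large $n$ we have $1\le L\le r-1$. Also $L<d$ and $2^{CL}\le N^\varepsilon$. The first term of~\eqref{eq:fast} is $O(N^{1-(\theta/3)\ln(\alpha_0/\alpha)})$, which tends to zero. So does the second, by~\eqref{eq:small} and because $2^L$ grows as a power of $N$.
\end{IEEEproof}

For the usual choice $r=d$ and a family with $d=n^{\Omega(1)}$, a small $\varepsilon$ gives $O(r)$ iterations in total. This is a constant number of iterations per measurement round.

The product structure of $G$ was needed only to eliminate node memory. If finite registers are allowed, the result extends to detector graphs of the kind that arise under circuit-level noise.

\begin{corollary}
\label{cor:circuit}
Let $G$ be any Tanner graph with distinct columns and degrees in $[1,\Delta]$. Suppose that its checks are partitioned into time lines of $r\ge2$ checks, joined by marked variables of degree two. Let the variables be in error independently with probabilities at most $\alpha\le\alpha_0$, and the marked ones with probabilities at least $\alpha'>0$. There is an automaton, depending only on $\Delta$ and with the marks included in its initial states, such that the following holds for $1\le L\le r-1$. Outside an event of probability at most
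\[
N(\alpha/\alpha_0)^{L/3}+M^2(1-\alpha')^{\min\{2^L,\lfloor r/4\rfloor\}},
\]
its output is a fixed minimum-weight solution from time $r+2^{CL}$ on.
\end{corollary}

\begin{IEEEproof}
Identify measurement variables by their marks instead of their degrees. The proofs of Proposition~\ref{prop:clock}, of Lemmas~\ref{lem:names}, \ref{lem:sweep} and~\ref{lem:epoch}, and of the size and probability bounds in Lemma~\ref{lem:cluster} use only the stated properties. In Lemma~\ref{lem:names}, $1-\alpha$ becomes $1-\alpha'$. Now repeat the proof of Theorem~\ref{thm:fast} without Proposition~\ref{prop:memory}.
\end{IEEEproof}

\subsection{Necessity of logarithmically many rounds}
The condition on $r$ cannot be dropped. We show this by concatenating an outer code with the $[[4,1,2]]$ code. The resulting local symmetries are automorphisms of the whole space-time graph, so no isolation assumption is needed.

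\begin{theorem}
\label{thm:converse}
Take a CSS code of length $n_0$ and distance $d_0$ whose matrix $\bH_0$ has column weights in $[2,\delta]$ and row weights in $[1,\delta]$, and whose $X$ checks have weight at most $\delta$. There is a $(2\delta+2)$-admissible code with $n=4n_0$, $d=2d_0$ and the same number of logical qubits, connected if the outer code is, with the following property. For all $r\ge2$ and $\alpha\in(0,1/2]$, with probability at least
\begin{equation}
1-\exp\Bigl(-\frac{n}{2\delta^3}\,\alpha^2(1-\alpha)^{6\delta r}\Bigr),
\label{eq:converse}
\end{equation}
no isotropic decoder, over any alphabet, matches the syndrome at any iteration.
\end{theorem}

\begin{IEEEproof}
In this proof $\cN$ refers to $\bH_0$. Replace each outer qubit $v$ by a block of four qubits $v_{ij}$, $i,j\in\{0,1\}$. The matrix $\bH$ has an \emph{inner} check $\{v_{i0},v_{i1}\}$ for each $v$ and $i$. For each row $c$ of $\bH_0$ and each $j$, it has an \emph{outer} check
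\[
c_j=\{v_{0j},v_{1j}:v\in\cN(c)\}.
\]
The $X$ checks are the blocks and the sets $\{v_{00},v_{01}:v\in h\}$, where $h$ is an $X$ check of the outer code. The column of $v_{ij}$ determines $v$ and $i$ through its inner check, and $j$ through its outer checks. Its weight lies in $[3,\delta+1]$, and the row weights lie in $[2,2\delta]$. Hence the code is admissible. Each block is connected, and blocks are linked as in $\bH_0$.

A vector satisfies the inner checks with zero syndrome exactly when its value $\xi_i(v)$ at $v_{ij}$ is independent of $j$. It then lies in $\ker\bH$ exactly when $\xi_0+\xi_1\in\ker\bH_0$, and in $\cS$ exactly when $\xi_0+\xi_1$ is an outer stabilizer. This proves the commutation condition and the claims on dimension and distance.

For each $v$, let $\psi_v$ exchange $v_{0j}$ with $v_{1j}$ for both $j$ and in all rounds, and exchange the time lines of the two inner checks of $v$. It fixes all other nodes, and it is an automorphism of $G$.

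Fix a row $c$ of $\bH_0$ and some $u\in\cN(c)$. Consider the data variables of the blocks in $\cN(c)$ and the measurement variables of their inner checks. There are at most $6\delta r$ of them. Let $E_c$ be the event that the only errors among them are $u_{00}$ and $u_{01}$ in round one. Then $\Pr[E_c]\ge\alpha^2(1-\alpha)^{6\delta r}$.

On $E_c$, the syndrome vanishes on all inner checks of these blocks. Hence $\psi_v$ preserves $\bs$ for every $v\in\cN(c)$. By~\eqref{eq:equiv}, the estimate of an isotropic decoder takes equal values on $v_{00}$ and $v_{10}$ in each round, for all these $v$. Therefore
\[
\bigl(\bH\,\Pi(\widehat\be^{(\ell)})\bigr)_{c_0}=0,\qquad
\bigl(\bH\,\Pi(\be)\bigr)_{c_0}=1.
\]
By~\eqref{eq:telescope}, $\bH'\widehat\be^{(\ell)}\ne\bs$ for every $\ell$.

The matrix $\bH_0$ has at least $2n_0/\delta$ rows, and each overlaps at most $\delta(\delta-1)$ others. We can thus choose at least $2n_0/\delta^3=n/(2\delta^3)$ rows with disjoint supports. Their events $E_c$ are independent, which gives~\eqref{eq:converse}.
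\end{IEEEproof}

Fix $\alpha$ and let $r\le(24\delta\alpha)^{-1}\ln n$. Since $1-\alpha\ge\exp(-2\alpha)$, we have $(1-\alpha)^{6\delta r}\ge n^{-1/2}$, and~\eqref{eq:converse} tends to one. The outer codes may be toric codes, or asymptotically good codes~\cite{PK} with each $Z$ check listed twice. For these families and $\alpha<\alpha_0$, Lemma~\ref{lem:cluster} gives $P_{\rm ML}\to0$, so the failure is due to isotropy alone. For small $\alpha$, the same codes are decoded reliably by an isotropic decoder after $\lceil10\alpha^{-1}\ln n\rceil$ rounds, by Corollary~\ref{cor:threshold}. These examples are irregular and contain $4$-cycles, so they establish sharpness for the admissible class and not for each family within it.

\section{Conclusions}
\label{sec:concl}
For admissible QLDPC codes under phenomenological noise, the cost of isotropy is governed by $\alpha r$, roughly the expected number of measurement errors per check. When $\alpha r$ is a small multiple of $\ln n$, isotropy can make decoding impossible. When $\alpha r\ge10\ln n$, fixed finite-alphabet rules approach maximum-likelihood performance on connected codes of sufficient distance, given enough iterations. At low noise and logarithmic distance, they have a threshold within $O(r+N^\varepsilon)$ iterations. In this regime, the absence of a threshold for a particular decoder must be explained by its dynamics, since symmetry alone does not account for it.

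Several questions remain. We do not know how small the alphabet can be, whether the check rule can be that of min-sum, or whether the total number of message updates can be made linear in $N$. It is also open whether a bounded number of rounds suffices for codes without local automorphisms.

\appendices

\section{Proofs for Section~\ref{sec:resources}}

\subsection{Proof of Lemma~\ref{lem:nbhd}}
\label{app:nbhd}
Define labelings of $G$ by $q^0=q$ and
\[
q^{k+1}(u)=\bigl(q^k(u),\ms{q^k(u'):u'\sim u}\bigr).
\]
We must determine $q^1$ at the root. For a tree node that is neither the root nor a leaf, the parent and the children represent its neighbors in $G$, each exactly once.

First let the root be a check, and use only depth $10$. Lemma~\ref{lem:echo} gives $q^0$ at the root, so $q^0$ is known on the whole tree. This gives $q^1$ at depths $1,\dots,9$. Lemma~\ref{lem:echo}, applied to $f=q^1$, then gives $q^1$ at the root. In the same way we obtain $q^2$ at depths $1,\dots,8$, and then at the root.

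Now let the root $u$ be a variable. It has a child $u'$, since its degree is at least two. The subtree at $u'$ is the cavity tree of depth $10$ for the edge $u'\to u$. By the first case, it determines $q^2(u')$ and the values of $q^1$ at the children of $u'$. Removing these values from the multiset in $q^2(u')$ leaves $q^1(u)$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:memory}}
\label{app:memory}
Number the half-iterations so that $\nu^{(\ell)}$ is sent at $\tau=2\ell-2$ and $\mu^{(\ell)}$ at $\tau=2\ell-1$. Put $\langle\tau\rangle=\tau$ for $\tau<12$, and $\langle\tau\rangle=12+(\tau\bmod12)$ otherwise. With $q_{-1}=q_0$, the \emph{tag} of a node $u$ at time $\tau$ is
\[
\bigl(\langle\tau\rangle,\ q_{j-1}(u),\ q_j(u)\bigr),\qquad j=\lfloor\tau/12\rfloor.
\]
The intended message on an edge at time $\tau$ is the isomorphism class of its cavity tree of depth $\min\{\tau,10\}$, in which each node at depth $i$ carries its tag at time $\tau-i$. There are finitely many such messages. At $\tau=0$ all variables send the same one, which we take as $\lambda$.

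We show that for $\tau\ge1$ the intended message from $u$ is a function of the multiset of extrinsic incoming messages and, for a check, of $\sigma_u$. This multiset is nonempty, because all degrees are at least two. Attaching its trees to a new root gives the cavity tree of depth $\min\{\tau,11\}$, with all tags except that of the root. Any child shows $\langle\tau-1\rangle$, which determines $\langle\tau\rangle$.

If $\tau<12$, the tag of the root is $(\tau,q_0(u),q_0(u))$, which is known locally. Otherwise $j\ge1$. For $1\le i\le11$, the value $\lfloor(\tau-i)/12\rfloor$ is $j-1$ or $j$, and $i$ and $\langle\tau\rangle$ tell which. In both cases the tags at depth $i$ contain $q_{j-1}$ in a known position. Lemma~\ref{lem:nbhd} gives $q_{j-1}(u)$ and the multiset of $q_{j-1}$ over all neighbors of $u$. The rule $F$ then gives $q_j(u)$. Writing the tag at the root and truncating to depth $10$ produces the intended message.

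This defines $\Phi_{\rm C}$ and $\Phi_{\rm V}$ on all inputs that occur, and we define them arbitrarily elsewhere. For $\Psi$, discard one copy of the least incoming message in a fixed order of the alphabet, and compute the tag at time $2\ell$ as above. It contains $q_{\lfloor\ell/6\rfloor}(v)$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:clock}}
\label{app:clock}
\emph{Running the generator.} At time $1$ each variable learns its kind from its degree. At time $2$ the end checks recognize themselves, since they have exactly one measurement neighbor. They send a wave along their time lines. The node at position $p$ from the nearer end learns $p\bmod3$ at time $p+2$. The central node, at position $r-1$, recognizes itself because it receives the wave from both sides at once.

On each half of each time line, positions $0,\dots,r-2$ form a tape. The residues modulo $3$ orient it, and the central node marks its far end. All this is known to cell $p$ by time $p+5$. Each tape runs its own copy of the generator, with the head and the control state stored in the scanned cell. Step $i$ takes place at time $12+3i$, which a finite counter at every node can arrange. The head never overtakes the wave. All copies are identical, so all end checks print the $j$th instruction $I_j$ at the same time $\tau_j$, and $\tau_{j+1}\ge\tau_j+3$.

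\emph{Distributing the instructions.} Each node stores its last two register states, its last instruction, and the number of instructions it has executed modulo $3$. An end check executes $I_j$ at time $\tau_j$. Any other node waits until it sees a neighbor whose count is one ahead of its own, and then executes the last instruction of that neighbor.

Let $h(u)\le r$ be the distance in $G$ from $u$ to the set of end checks. We claim, by induction on time, that $u$ executes $I_j$ correctly at time $\tau_j+h(u)$. Under this timing, the counts of adjacent nodes differ by at most one, so they can be compared modulo $3$. If $h(u)>0$, the first neighbors of $u$ to execute $I_j$ are those at distance $h(u)-1$, and they do so at time $\tau_j+h(u)-1$. For any $u$, at that time the neighbors at distance $h(u)-1$ have executed exactly $j$ instructions. All other neighbors have executed exactly $j-1$, because $\tau_{j-1}+h(u)+1\le\tau_j+h(u)-2$. Thus $u$ can read the register state of every neighbor after $j-1$ instructions, and it executes $I_j$ correctly in the next step. This proves the claim and the time bound. \hfill\IEEEQED

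\subsection{Proof of Lemma~\ref{lem:names}}
\label{app:names}
Assume $\Lambda\ge1$ and fix distinct checks $u,u'$. Since $T$ is symmetric,
\[
s_j(u)+s_j(u')=\langle g_j,\bH'\be\rangle,\qquad g_j=T^j(\mathbf 1_u+\mathbf 1_{u'}).
\]
Call this linear form in $\be$ the $j$th form. The coefficient of a measurement variable in it is the sum of $g_j$ over the two adjacent checks. The vector $T^j\mathbf 1_u$ is supported on the time line of $u$, within $j$ rounds of $u$. It equals one at the checks of that line exactly $j$ rounds from $u$.

After possibly exchanging the two checks, we can write $u=(c,t)$ and choose $\eta\in\{\pm1\}$ with two properties. First, $t+\eta\Lambda\in[r]$. Second, $u'$ lies on another time line, or on the side of $u$ opposite to $\eta$, or at least $2\Lambda$ rounds from $u$. For different time lines this holds because $\Lambda\le(r-1)/2$. For checks on the same line at rounds $t<t'$, we can move away from the other check unless $t\le\Lambda$ and $t'\ge r-\Lambda+1$. In that case $t'-t\ge2\Lambda$, and we move toward it.

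For $0\le j<\Lambda$, let $z_j$ be the measurement variable between $(c,t+\eta j)$ and $(c,t+\eta(j+1))$. By the second property, $T^i\mathbf 1_{u'}$ vanishes on both of these checks for all $i\le j$. Hence $z_j$ has coefficient one in the $j$th form and coefficient zero in all earlier forms.

Condition on all other errors. The system that sets all $\Lambda$ forms to zero is triangular in the errors on $z_0,\dots,z_{\Lambda-1}$, so it has exactly one solution. That solution has probability at most $(1-\alpha)^\Lambda$. A union bound over pairs completes the proof. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:sweep}}
\label{app:sweep}
Let $k$ be the least integer with $2^k>\Lambda B$. The generator represents $\F_{2^k}$ by the first irreducible polynomial of degree $k$, which it finds by exhaustive search in $O(k)$ bits. There is one stage for each pair $(a,b)\in\F_{2^k}^2$, in a fixed order. A check $u$ is a \emph{candidate} in this stage if
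\[
\sum_{j<\Lambda}s_j(u)\,a^j=b.
\]
This equation is tested one binary coordinate at a time. For coordinate $i$, the signatures are replayed, and every check adds $s_j$ to a one-bit accumulator whenever coordinate $i$ of $a^j$ is one. The result is compared with coordinate $i$ of $b$. Only the generator needs to know $a$, $b$, $i$ and $j$.

Next, for each $j<\Lambda$ and each $\beta\in\{0,1\}$, all candidates with $s_j=\beta$ flood a signal to distance $R$. A candidate with $s_j\ne\beta$ that hears it records a conflict, but continues to take part. Since signatures are distinct, a candidate records no conflict exactly when no other candidate lies within distance $R$. Such a candidate is visited, unless a flag shows that it was visited earlier in the sweep. This proves property 2.

Fix a check $u$. For each other check $u'$ within distance $R$, the polynomial $\sum_{j<\Lambda}(s_j(u)+s_j(u'))X^j$ is nonzero and has fewer than $\Lambda$ roots. Since $2^k>\Lambda B$, some $a$ is a root of none of these polynomials. For this $a$ and the matching $b$, the check $u$ is a candidate without conflict. The procedure is deterministic, so property 1 follows. The generator uses $O(k+\log R)$ bits.

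For the coloring, use $\Delta^4+1$ colors for the checks. After each stage, go through the colors in order. The checks that have the current color flood a signal to distance $4$. A check visited in this stage takes the color if it is still uncolored and does not hear the signal. At most $\Delta^4$ other checks lie within distance $4$, so some color is free. Since $R\ge4$, simultaneous choices do not conflict. Hence checks within distance $4$ of each other receive distinct colors.

Finally, color each variable by the set of colors of its checks. The neighbors of a variable have distinct colors, since they are at distance $2$. Two variables that share a check have different sets of checks, and all these checks lie within distance $4$ of one another. The two variables therefore have different colors. \hfill\IEEEQED

\section{Detailed Proof of Theorem~\ref{thm:ml}}
\label{app:ml}

\emph{Step 1: the graph determines $\cS'$.} Let $\mathcal G$ be the set of vectors in $\ker\bH'$ with connected support and weight at most $\Delta+2$. Since degrees are bounded, $|\mathcal G|=O(N)$. We claim that $\mathcal G$ spans $\cS'$.

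If $\mathbf D\in\mathcal G$, then $\Pi(\mathbf D)\in\ker\bH$ by~\eqref{eq:telescope}, and its weight is below $d$. Hence $\mathbf D\in\cS'$. Conversely, let $\mathbf D\in\cS'$. Adding elementary temporal codewords moves its whole data part to round one. The checks of rounds $r,r-1,\dots,2$ then force the measurement part to vanish, so what remains is $\Pi(\mathbf D)$ placed in round one. Thus $\cS'$ is spanned by the elementary temporal codewords and the rows of $\bH_X$ placed in round one, as in~\cite[Lemma~7]{CRV}. All components of these vectors belong to $\mathcal G$.

\emph{Step 2: optimal decoding needs only linear space.} Write $\alpha=p_1/(p_0+p_1)$ with positive integers $p_0,p_1$. Membership in $\cS'$ can be tested in $O(N)$ bits by running through all subsets of $\mathcal G$. For each $\bx$ with $\bH'\bx=\bs$, compute the $O(N)$-bit integer
\[
\sum_{\bx':\ \bx+\bx'\in\cS'}p_1^{\,w(\bx')}p_0^{\,N-w(\bx')},
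\]
and keep a maximizer. This gives a deterministic machine $\mathcal A$ that reads $G$ and $\bs$ under any numbering of the nodes and outputs an element of a most probable coset. Since $N\le\Delta M/2$, its work tape can be taken to have $M$ cells over a fixed alphabet. It halts within $2^{O(N)}$ steps.

\emph{Step 3: a program runs $\mathcal A$.} If $M>2^r$, the bound in the theorem exceeds one, so assume $M\le2^r$. Assume also that the signatures of length $r$ are distinct. Use sweeps with $\Lambda=r$, $B=2^r$ and $R=2^{r+1}$. The generator can measure $r$ from its tape. It needs $O(r)$ bits, which fit in $r-1$ cells.

The graph $G$ is connected and has diameter at most $2M\le R$. Hence a flood to distance $R$ reaches all nodes, and at most one check is visited in each stage. A sweep thus orders the checks, in the same way each time. An initial sweep colors $G$ and marks the first and the last check.

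The $i$th check stores the $i$th tape cell of $\mathcal A$, with a flag for the head. Every node stores the control state of $\mathcal A$. The following operations are each carried out by a fixed sequence of instructions.
\begin{itemize}
\item \emph{Read and write.} The check holding the head floods its symbol. All nodes update the control state, and that check rewrites its cell.
\item \emph{Move right.} Run a sweep. When the check holding the head is visited, it gives up the head and raises a flag at all nodes by flooding. The next visited check takes the head and lowers the flag.
\item \emph{Move left.} Run a sweep, and use floods to keep a mark on the previously visited check. When the check holding the head is visited, the marked check takes the head.
\item \emph{Query.} The machine marks two cells $i,j$, possibly equal, and names a variable color $\gamma$. By local tests and floods it learns the syndrome bit of check $i$, and whether checks $i$ and $j$ have a common neighbor of color $\gamma$.
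\item \emph{Output.} The neighbor of color $\gamma$ of a marked check sets its bit $y_v$ to one.
\end{itemize}
The neighbors of a check have distinct colors, so a pair $(i,\gamma)$ names at most one variable. Queries reveal which pairs name a variable and which name the same one. They therefore give full read access to $G$ and $\bs$.

The program cycles through these operations forever. Each takes effect only when the control state requests it. A cycle takes $2^{O(r)}$ generator steps and advances $\mathcal A$ until it halts, after which $\by$ no longer changes. Since $r\le N$, Propositions~\ref{prop:memory} and~\ref{prop:clock} give an isotropic finite-alphabet decoder whose estimate equals the output of $\mathcal A$ for all $\ell\ge2^{CN}$.

\emph{Step 4: the failure probability.} On every syndrome with distinct signatures, the decoder chooses a most probable coset. Its conditional failure probability is then the least possible. By Lemma~\ref{lem:names}, applied to the first $\lfloor r/4\rfloor$ signature bits, the remaining syndromes have total probability at most $M^2(1-\alpha)^{\lfloor r/4\rfloor}$. \hfill\IEEEQED

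\section{Proofs for Minimum-Weight Decoding}

\subsection{Proof of Lemma~\ref{lem:cluster}}
\label{app:cluster}
Let $W=\supp(\bx+\be)\cup\supp(\bx^*+\be)$. Any component of $\bx+\bx^*$ lies in a component $W_0$ of $W$. Replace $\bx$ by $\be$ on $W_0$. A check adjacent to $W_0$ has no neighbor in $W\setminus W_0$, so the new vector agrees with $\be$ on all its neighbors and satisfies it. Other checks are unaffected. The new vector thus satisfies every check that $\bx$ satisfies.

If $\bx$ is a partial optimum, it follows that $w(\bx|_{W_0})\le w(\be|_{W_0})$. This is also true if $\bx=\be$, and the same applies to $\bx^*$. The supports of $\be$, $\bx$ and $\bx^*$ cover $W_0$, so $|W_0|\le3w(\be|_{W_0})$. Hence $|W_0|\le\kappa(\be)$.

Next let $\kappa(\be)<d$, and let $\bx$ be a minimum-weight solution. Each component $\mathbf K$ of $\bx+\be$ lies in $\ker\bH'$ and has weight below $d$. By~\eqref{eq:telescope}, $\Pi(\mathbf K)$ lies in $\ker\bH$, and hence in $\cS$. Therefore $\bx+\be\in\cS'$.

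Finally, each variable is linked to at most $\Delta^2$ others. A connected set of size $s$ is the range of a walk of length $2(s-1)$ around a spanning tree, so there are at most $N\Delta^{4s}$ such sets. Each contains at least $s/3$ errors with probability at most $2^s\alpha^{s/3}$. Thus
\[
\Pr[\kappa(\be)>L]\le N\sum_{s>L}2^{-s}\Bigl(\frac{\alpha}{\alpha_0}\Bigr)^{s/3}\le N\Bigl(\frac{\alpha}{\alpha_0}\Bigr)^{L/3}.
\]
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:epoch}}
\label{app:epoch}
We prove the following invariant. After each stage, the locked checks are exactly those visited so far, and $\bx$ minimizes $\varphi$ among the vectors that satisfy them. This holds initially, when nothing is locked and $\bx=\mathbf 0$. Every check is eventually visited, so the invariant implies the lemma.

Consider a stage that starts with vector $\bx$, locked set $Z$ and set of seeds $U$. For a vector $\mathbf K$, put $\operatorname{cost}(\mathbf K)=\varphi(\bx+\mathbf K)-\varphi(\bx)$. Costs add over disjoint supports, and the lexicographic order respects addition.

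\emph{Seeds act independently.} A token stays within distance $5L$ of its seed, and the checks it affects lie within distance $5L+1$. Seeds are more than $10L+2$ apart. Hence no check is affected by two tokens, and each seed hears exactly those \emph{alive} and \emph{veto} signals that its own token causes. Likewise, an accepting seed commits exactly the changes made by its own token. A seed $u$ therefore accepts the first word whose token survives and makes a change $\mathbf F_u$ such that $\bx+\mathbf F_u$ satisfies $Z\cup\{u\}$.

\emph{A good word exists.} Let $\bx^*$ minimize $\varphi$ among the vectors satisfying $Z\cup U$. There is such a vector, since $\be$ satisfies every check. Both $\bx$ and $\bx^*$ are partial optima, so by Lemma~\ref{lem:cluster} the components of $\bx+\bx^*$ have size at most $L$. For any such component $\mathbf K$, the vector $\bx+\mathbf K$ agrees with $\bx^*$ around every check adjacent to $\mathbf K$, and with $\bx$ around every other check. It therefore satisfies $Z$, and the invariant gives
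\begin{equation}
\operatorname{cost}(\mathbf K)\ge(0,0).
\label{eq:nonneg}
\end{equation}

For $u\in U$, let $\mathbf K_u$ be the component adjacent to $u$, or $\mathbf 0$ if there is none. In either case $\bx+\mathbf K_u$ agrees with $\bx^*$ around $u$, so it satisfies $Z\cup\{u\}$. No component is adjacent to two seeds, since they would then be within distance $2L$.

If $\mathbf K_u\ne\mathbf 0$, some subtree of $G$ contains $u$ and the variables of $\mathbf K_u$ and has at most $2L$ nodes. A token can traverse it in fewer than $4L$ moves, since the neighbors of each node have distinct colors. Adding one flip for each variable of $\mathbf K_u$ gives an acceptable word with at most $5L$ letters and cost $\operatorname{cost}(\mathbf K_u)$. If $\mathbf K_u=\mathbf 0$, the empty word serves. Words are tried in nondecreasing order of cost, so every seed accepts some word, and $\operatorname{cost}(\mathbf F_u)\le\operatorname{cost}(\mathbf K_u)$.

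\emph{The result is optimal.} The stage ends with $\bx^+=\bx+\sum_{u\in U}\mathbf F_u$. This vector satisfies $Z\cup U$, because the seeds act independently. Applying~\eqref{eq:nonneg} to the components that are adjacent to no seed, we obtain
\begin{align*}
\varphi(\bx^+)&\le\varphi(\bx)+\sum_{u\in U}\operatorname{cost}(\mathbf K_u)\\
&\le\varphi(\bx)+\sum_{\mathbf K}\operatorname{cost}(\mathbf K)=\varphi(\bx^*).
\end{align*}
Hence $\bx^+$ is a minimizer, and the invariant is preserved. \hfill\IEEEQED

\end{document}
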